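\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,indentfirst,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\bx}{\mathbf{x}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{A Short Proof of Input-to-state Stability for a\\ Periodic Event-triggered Control Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In periodic event-triggered control, a test performed once per sampling period decides whether data are transmitted. Xu, Tahir and A\c{c}\i kme\c{s}e gave an explicit period and explicit tests that make a disturbed nonlinear loop input-to-state stable. They assume that a sum-type Lyapunov function satisfies an exponential dissipation inequality between samples, and that a dwell-time condition holds. This paper gives a short, self-contained proof of their state feedback and output feedback theorems. Evaluating the triggering functions after the reset covers all transmission patterns at once, and a classical integrating factor replaces the analysis of threshold crossings. The resulting estimate implies the original one.
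\end{abstract}

\section{Introduction}

Event-triggered control saves communication by transmitting a signal only when its stored copy has become too inaccurate \cite{tabuada}. Periodic event-triggered control (PETC) makes this decision at equally spaced times, as a digital device would. Linear plants were treated in \cite{heemels}. For nonlinear plants, \cite{borgers} converted a continuously monitored rule into a periodic one; \cite{wang} developed an emulation approach for networked systems; and \cite{xu} modeled the loop as an impulsive system and proved that it is input-to-state stable (ISS) under a Lyapunov assumption on the flow and a dwell-time condition. The main results of \cite{xu} are its Theorem~1, for state feedback, and its Theorem~2, for observer-based output feedback.

The proofs in \cite{xu} have three parts. A lemma on a Riccati equation is quoted from \cite{carnevale}. The jump of the Lyapunov function $V$ is then bounded separately for each transmission pattern. Finally, as in \cite{hespanha}, time is divided into intervals on which $V$ lies above or below a disturbance-dependent threshold, and the bounds on these intervals are joined. General results offer other ways to carry out the last part: \cite[Proposition~1]{mironchenko} uses only the last time at which $V$ is below the threshold; \cite[Theorem~3.1]{mancilla} combines crossing times with a scalar comparison system; \cite{liberzon,bachmann} modify $V$ with a clock and then apply a Lyapunov theorem for ISS.

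This paper proves both theorems without any threshold or general ISS theorem. The proof has two steps. (i) After sampling, every triggering function is non-positive, whether or not its channel has transmitted. This bounds the jump of $V$ in one line. (ii) One integrating factor cancels both the decay along the flow and the growth at the jumps, so a single integration gives the stability estimate. The factor is the classical one for linear impulsive inequalities \cite[Section~1.4]{lbs}, and Remark~\ref{rem:compare} describes its relation to earlier work. The Riccati lemma is proved as well, by one substitution that covers its three cases.

\emph{Notation.} The Euclidean norm is $\|\cdot\|$, the distance to a set $\mathcal A$ is $\|\cdot\|_{\mathcal A}$, and the supremum norm on $[0,t]$ is $\|\cdot\|_{[0,t]}$. States are left-continuous, and a superscript $+$ denotes a right limit. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ are as in \cite{khalil}. A continuous, positive definite, radially unbounded function on $\R^n$ lies between two $\mathcal K_\infty$ functions of the norm \cite[Lemma~4.3]{khalil}.

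\section{Problem Statement}

The setting is that of \cite{xu}. The plant is $\dot x=f(x,u,w)$, with $f$ locally Lipschitz and the disturbance $w$ measurable and locally bounded. The feedback law $k$ is continuous. The sampling times are $t_j=jh$, $j\in\Z_{\ge0}$, and the clock is $\tau=t-t_j$ on $(t_j,t_{j+1}]$.

Under \emph{state feedback}, $u=k(\tilde x_c)$, where $\tilde x_c$ is the stored copy of the state. Put $e=x-\tilde x_c$ and $\bx_s=(x,e,\tau)$. Between sampling times,
\begin{equation}\label{flows}
\dot\bx_s=F_s(x,e,w):=\big(f(x,k(x-e),w),\ f(x,k(x-e),w),\ 1\big).
\end{equation}
At a sampling time, a triggering function $\Gamma_x$ decides whether the copy is refreshed:
\begin{equation}\label{jumps}
x^+=x,\qquad \tau^+=0,\qquad
e^+=\begin{cases}0,&\Gamma_x(x,e)\ge0,\\ e,&\Gamma_x(x,e)<0.\end{cases}
\end{equation}

Under \emph{output feedback}, only $y=g(x)$ is measured, with $g$ differentiable. The controller is
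\[
\dot{\hat x}=\varphi(\hat x,u,y_c),\qquad u=k(\hat x_c),
\]
where $\varphi$ is $C^1$ and $y_c,\hat x_c$ are stored copies of $y,\hat x$. Put $\xi=(x,x-\hat x)$, $\eta=(y_e,x_e)=(y_c-y,\ \hat x_c-\hat x)$ and $\bx_o=(\xi,\eta,\tau)$. Between sampling times,\footnote{The formula for $F_o$ in \cite[Section~3.2]{xu}, which also involves $\nabla g$, contains misprints. The field \eqref{flowo} is that of the loop and agrees with \cite[Section~4.2]{xu}.}
\begin{equation}\label{flowo}
\dot\bx_o=F_o(\xi,\eta,w):=\big(f,\ f-\varphi,\ -\nabla g(x)f,\ -\varphi,\ 1\big),
\end{equation}
with $f=f(x,u,w)$ and $\varphi=\varphi(\hat x,u,y_c)$. At a sampling time, $\xi^+=\xi$, $\tau^+=0$, and
\begin{equation}\label{jumpo}
y_e^+=\begin{cases}0,&\Gamma_y(y,y_e)\ge0,\\ y_e,&\Gamma_y(y,y_e)<0,\end{cases}
\qquad
x_e^+=\begin{cases}0,&\Gamma_u(\hat x,x_e)\ge0,\\ x_e,&\Gamma_u(\hat x,x_e)<0.\end{cases}
\end{equation}

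At $t_0=0$ one may either apply these rules or force a transmission; the proofs cover both conventions. The stored copies are constant between sampling times. The plant and observer therefore solve locally Lipschitz equations, and a solution can be continued as long as it stays bounded.

\begin{definition}
A closed loop with state $\bx$ is ISS with respect to (w.r.t.) a closed set $\mathcal A$ if there are $\beta\in\mathcal{KL}$ and $\chi\in\mathcal K_\infty$ such that, for every initial state and every disturbance, the solution exists for all $t\ge0$ and
\begin{equation}\label{iss}
\|\bx(t)\|_{\mathcal A}\le\beta(\|\bx(0)\|_{\mathcal A},t)+\chi(\|w\|_{[0,t]}).
\end{equation}
\end{definition}

The functions $\beta$ and $\chi$ do not depend on the transmission times, which is the uniformity required in \cite{xu}. The problem is the following: \emph{under the Lyapunov assumptions of \cite{xu}, and with its sampling period and triggering functions, prove \eqref{iss} for 1) the loop \eqref{flows}--\eqref{jumps} and 2) the loop \eqref{flowo}--\eqref{jumpo}.}

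\section{Input-to-state Stability Under PETC}

For $\mu,\gamma>0$ and $0\le\lambda<1$, put
\[
r=\sqrt{\big|(\gamma/\mu)^2-1\big|},\qquad
\Theta=\frac{1-\lambda^2}{\mu+2\gamma\lambda+\mu\lambda^2}
=\frac1\mu\cdot\frac{1-\lambda}{2\frac{\lambda}{1+\lambda}(\frac\gamma\mu-1)+1+\lambda}.
\]
The sampling period used in \cite{xu} is
\begin{equation}\label{period}
\tilde{\mathcal T}(\mu,\gamma,\lambda)=
\begin{cases}
\frac1{\mu r}\arctan(\mu r\Theta),&\gamma>\mu,\\
\Theta,&\gamma=\mu,\\
\frac1{\mu r}\operatorname{arctanh}(\mu r\Theta),&\gamma<\mu.
\end{cases}
\end{equation}
Its meaning is given by the next lemma, which is due to Carnevale, Teel and Ne\v{s}i\'c \cite{carnevale}.

\begin{lemma}\label{lem:phi}
Let $\mu,\gamma>0$ and $0<\lambda<1$. The solution of
\begin{equation}\label{ode}
\dot\phi=-2\mu\phi-\gamma(\phi^2+1),\qquad\phi(0)=\lambda^{-1},
\end{equation}
decreases on $[0,\tilde{\mathcal T}(\mu,\gamma,\lambda)]$ and equals $\lambda$ at the right endpoint.
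\end{lemma}

\begin{proof}
The polynomial $q(p)=\gamma p^2+2\mu p+\gamma$ is positive for $p\ge0$. Hence $\phi$ decreases and reaches $\lambda$ at time $\int_\lambda^{1/\lambda}dp/q(p)$. Substitute $\theta=(1-\lambda p)/D$, where $D=\mu+\gamma\lambda+(\gamma+\mu\lambda)p$. Expanding shows that
\[
\frac{d\theta}{dp}=-\frac{q(\lambda)}{D^2},\qquad
1+(\gamma^2-\mu^2)\theta^2=\frac{q(\lambda)q(p)}{D^2}.
\]
The time is therefore $\int_0^\Theta d\theta/\big(1+(\gamma^2-\mu^2)\theta^2\big)$, which is \eqref{period}.
\end{proof}

\subsection{State Feedback PETC}

\begin{theorem}\label{thm:state}
Let $\mu,\gamma,\alpha,d,s>0$, $0<\lambda<1$ and $h=\tilde{\mathcal T}(\mu,\gamma,\lambda)$, and let $\phi$ solve \eqref{ode}. Let $V_1$ be differentiable, positive definite and radially unbounded, and put $V(x,e,\tau)=V_1(x)+\phi(\tau)\|e\|^2$ for $0\le\tau\le h$. Assume that
\begin{equation}\label{diss}
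\nabla V(\bx_s)F_s(x,e,w)\le-\alpha V(\bx_s)+d\|w\|^2
\end{equation}
for almost every $\bx_s$ and every $w$, and that
\begin{equation}\label{dwell}
\varepsilon:=\alpha-\frac{\ln(1+s)}h>0.
\end{equation}
Then the loop \eqref{flows}--\eqref{jumps} with
\[
\Gamma_x(x,e)=\big(\lambda^{-1}-(1+s)\lambda\big)\|e\|^2-sV_1(x)
\]
is ISS w.r.t.\ $\{\bx_s\mid(x,e)=0\}$. Moreover, $v(t)=V(\bx_s(t))$ satisfies
\begin{equation}\label{est}
v(t)\le\ee^{-\varepsilon t}v(0^+)+(1+s)d\int_0^t\ee^{-\varepsilon(t-\sigma)}\|w(\sigma)\|^2\,d\sigma,\qquad t>0.
\end{equation}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:phi}, $\Gamma_x(x,e)=V(x,e,0)-(1+s)V(x,e,h)$. Since $\Gamma_x(x,0)\le0$, the rule \eqref{jumps} always leaves
\begin{equation}\label{after}
\Gamma_x(x,e^+)\le0,\qquad\|e^+\|\le\|e\|.
\end{equation}
So at each $t_j$ with $j\ge1$,
\begin{equation}\label{jump}
v(t_j^+)=V(x,e^+,0)\le(1+s)V(x,e^+,h)\le(1+s)v(t_j).
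\end{equation}

Put $\psi(t)=(1+s)^{-j}\ee^{\alpha t}$ on $(t_j,t_{j+1}]$. While the solution exists,
\begin{equation}\label{mono}
\psi(t)v(t)-d\int_0^t\psi(\sigma)\|w(\sigma)\|^2\,d\sigma
\end{equation}
is non-increasing for $t>0$: between sampling times by \eqref{diss},\footnote{For $C^1$ data, \eqref{diss} holds everywhere by continuity, and this is the chain rule. The passage from \eqref{diss} to solutions is taken for granted in \cite{xu}. The appendix justifies it for data that are merely differentiable.} and across them by \eqref{jump}. It is thus at most its initial value $v(0^+)$. Since $j<t/h\le j+1$ on $(t_j,t_{j+1}]$, one has $\ee^{\varepsilon t}\le\psi(t)\le(1+s)\ee^{\varepsilon t}$, and \eqref{est} follows.

Finally, as $\lambda\le\phi\le\lambda^{-1}$, there are $a_1,a_2\in\mathcal K_\infty$ with $a_1(\|(x,e)\|)\le V\le a_2(\|(x,e)\|)$. Hence \eqref{est} excludes finite escape. Together with $\|e(0^+)\|\le\|e(0)\|$, it gives \eqref{iss} with
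\begin{equation}\label{gains}
\beta(\rho,t)=a_1^{-1}\big(2\ee^{-\varepsilon t}a_2(\rho)\big),\qquad
\chi(\rho)=a_1^{-1}\big(2(1+s)d\rho^2/\varepsilon\big),
\end{equation}
because a sum of two terms is at most twice the larger one.
\end{proof}

\begin{remark}
Theorem~\ref{thm:state} contains \cite[Theorem~1]{xu}. That statement asks for $\alpha_0\in(0,\alpha)$ with $\ln(1+s)/\alpha_0<h$, which is equivalent to \eqref{dwell}. Its further conditions $h<\tilde{\mathcal T}(\mu,\gamma,0)$ and $(1+s)\lambda^2<1$ were not used, and they follow from the others. The first holds because $\Theta$ decreases strictly in $\lambda$. If the second failed, then $\Gamma_x\le0$ everywhere, so the loop that never transmits would satisfy \eqref{after}. The proof would give $(x,e)\to0$ for $w=0$, although $x-e$ is an arbitrary constant in that loop.
\end{remark}

\begin{remark}
The quantitative bound in the proofs of \cite{xu}, with the initial value read after the first sample, is
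\[
v(t)\le M:=\max\Big\{\ee^{-(\varepsilon-\delta)t}v(0^+),\ \frac{(1+s)d}{\delta}\|w\|_{[0,t]}^2\Big\},
\]
where $\delta=\alpha-\alpha_0\in(0,\varepsilon)$. Estimate \eqref{est} implies it for every admissible $\alpha_0$, since its right-hand side is at most $M\ee^{-\delta t}+M\delta\int_0^t\ee^{-\delta(t-\sigma)}d\sigma=M$.
\end{remark}

\subsection{Output Feedback PETC}

\begin{theorem}\label{thm:output}
Let $\alpha,d,s,h>0$ satisfy \eqref{dwell}. For $i=1,2$, let $\mu_i,\gamma_i,c_i,\lambda_i>0$ satisfy
\[
(1+s)\lambda_i^2<1,\qquad h=\tilde{\mathcal T}(\mu_i,\gamma_i,\lambda_i),
\]
and let $\phi_i$ solve \eqref{ode} with parameters $\mu_i,\gamma_i,\lambda_i$. Let $V_1$ be differentiable, positive definite and radially unbounded, and let $V_3,V_4$ be non-negative functions with
\begin{equation}\label{split}
c_1V_3(g(x))+c_2V_4(\hat x)\le V_1(\xi)\quad\text{for all }\xi.
\end{equation}
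Assume that $V(\xi,\eta,\tau)=V_1(\xi)+c_1\phi_1(\tau)\|y_e\|^2+c_2\phi_2(\tau)\|x_e\|^2$, defined for $0\le\tau\le h$, satisfies
\begin{equation}\label{disso}
\nabla V(\bx_o)F_o(\xi,\eta,w)\le-\alpha V(\bx_o)+d\|w\|^2
\end{equation}
for almost every $\bx_o$ and every $w$. Then the loop \eqref{flowo}--\eqref{jumpo} with
\begin{align*}
\Gamma_y(y,y_e)&=\big(\lambda_1^{-1}-(1+s)\lambda_1\big)\|y_e\|^2-sV_3(y),\\
\Gamma_u(\hat x,x_e)&=\big(\lambda_2^{-1}-(1+s)\lambda_2\big)\|x_e\|^2-sV_4(\hat x)
\end{align*}
is ISS w.r.t.\ both $\{\bx_o\mid(\xi,\eta)=0\}$ and $\{\bx_o\mid\xi=0\}$. Moreover, $v(t)=V(\bx_o(t))$ satisfies \eqref{est}.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:phi} and \eqref{split},
\[
V(\xi,\eta,0)-(1+s)V(\xi,\eta,h)\le c_1\Gamma_y(y,y_e)+c_2\Gamma_u(\hat x,x_e).
\]
Each channel has the two properties in \eqref{after}, so the right-hand side is non-positive at $\eta^+$, and for $j\ge1$,
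\[
v(t_j^+)=V(\xi,\eta^+,0)\le(1+s)V(\xi,\eta^+,h)\le(1+s)v(t_j).
\]
With \eqref{disso}, this makes \eqref{mono} non-increasing. As before, \eqref{est} follows, and so does ISS w.r.t.\ the first set, with $a_1(\|(\xi,\eta)\|)\le V\le a_2(\|(\xi,\eta)\|)$ in \eqref{gains}.

For the second set, put $\kappa=\min_i\big(1-(1+s)\lambda_i^2\big)>0$. Both triggering functions are non-positive at time $0^+$, which gives $\kappa\lambda_1^{-1}\|y_e^+\|^2\le sV_3(y)$ and $\kappa\lambda_2^{-1}\|x_e^+\|^2\le sV_4(\hat x)$. By \eqref{split},
\[
v(0^+)\le(1+s/\kappa)V_1(\xi(0))\le(1+s/\kappa)\,a_2(\|\xi(0)\|).
\]
Since $a_1(\|\xi\|)\le V$, estimate \eqref{est} gives \eqref{iss} with $a_2$ replaced by $(1+s/\kappa)a_2$ in \eqref{gains}.
\end{proof}

\begin{remark}
Theorem~\ref{thm:output} contains \cite[Theorem~2]{xu}. There $V_3,V_4$ are continuous, so it makes no difference whether \eqref{split} is assumed everywhere or almost everywhere. The step from the first set to the second is stated there without argument. It is immediate if both channels transmit at $t_0$, and the last paragraph of the proof supplies it for arbitrary initial errors. The matrix inequalities for incrementally quadratic plants in \cite[Theorems~3 and~4]{xu} serve to verify \eqref{diss}, \eqref{split} and \eqref{disso}. That verification is unaffected and is not repeated here.
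\end{remark}

\begin{remark}\label{rem:compare}
The function $V$, the triggering functions and the bound $v^+\le(1+s)v$ come from \cite{xu}. Integrating linear impulsive inequalities is classical \cite[Section~1.4]{lbs}, and a linear comparison argument is used for integral ISS in \cite{hespanha}. Moreover, $\psi=\ee^{\varepsilon t}(1+s)^{\tau/h}$, whose second factor is a clock weight of the kind used in \cite{liberzon,mironchenko,bachmann}. No novelty is claimed for these tools.

The saving comes from keeping \eqref{diss} linear. The ISS arguments of \cite{xu,mironchenko,mancilla,bachmann} work from an implication of the form ``$V$ decreases when it is large compared with $w$''. This says nothing about the flow below the threshold, so they must locate the times at which the threshold is reached and control jumps across it. Inequality \eqref{diss} holds on both sides, so the parameter $\alpha_0$, the crossing times and the associated cases can all be dropped. In the same way, \eqref{after} holds for either outcome of a test, so the four transmission patterns of the output feedback loop need not be distinguished.
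\end{remark}

\section{Conclusion}

This paper reproved the state feedback and output feedback theorems of \cite{xu} under their Lyapunov and dwell-time assumptions. Both follow from the monotonicity of the single quantity \eqref{mono}. The only properties of the reset that enter are those in \eqref{after}, so the conclusions persist if additional transmissions occur at any of the sampling times.

\appendix
\section{Merely Differentiable Data}

This appendix is needed only if $V_1$ or $g$ is not $C^1$. It shows that \eqref{mono} is still non-increasing between sampling times. The tool is a classical fact on the upper right Dini derivative $D^+$ (see \cite{saks}).

\smallskip
\noindent(M) \emph{If $m$ is continuous on $[a,b]$, $D^+m<\infty$ on $[a,b)$, and $D^+m\le0$ almost everywhere, then $m(b)\le m(a)$.}

\smallskip
To see this, fix $\delta>0$. For $n\ge1$, cover the null set $E=\{D^+m>0\}$ by an open set $G_n$ of measure less than $2^{-n}\delta$. The function $\pi(t)=\sum_n|G_n\cap[a,t]|$ is continuous, non-decreasing and at most $\delta$, and has right derivative $+\infty$ on $E$. So $m(t)-\pi(t)-\delta t$ has $D^+<0$ throughout $[a,b)$ and attains its minimum at $b$. Letting $\delta\to0$ proves (M).

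Use the coordinates $z=(\xi,\nu,\tau)$, where $\nu$ collects the stored copies and $\xi=x$ under state feedback. This change of variables is differentiable in both directions. It preserves null sets, since it is an isometry for each fixed $\xi$. In these coordinates, $\nu$ is constant along the flow, and the vector field is continuous and is locally Lipschitz in $\xi$.

First, the dissipation inequality holds at every point $z_0$ with $0<\tau<h$. Fix a constant $w$, let $\Phi_t$ be the local flow near $z_0$, and let $N$ be a Borel null set outside which the inequality holds. For fixed $\nu$, the map $\Phi_t^{-1}$ is locally Lipschitz, so $\Phi_t^{-1}(N)$ is null by Fubini's theorem. By Fubini's theorem again, almost every $z$ near $z_0$ satisfies $\Phi_t(z)\notin N$ for almost every $t$ in a fixed small interval $[0,T]$. For such $z$, (M) gives
\[
V(\Phi_t(z))-V(z)\le\int_0^t\big(-\alpha V(\Phi_\sigma(z))+d\|w\|^2\big)\,d\sigma,\qquad0\le t\le T.
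\]
Both sides are continuous in $z$, so this holds at $z_0$. Dividing by $t$ and letting $t\to0$ proves the claim.

Now let $w$ be any admissible disturbance. On $(t_j,t_{j+1})$ the solution $z(t)$ is locally Lipschitz. Since $V$ is differentiable, $D^+v$ is finite everywhere on this interval, and the chain rule applies wherever $\dot z$ exists. Thus $\dot v\le-\alpha v+d\|w\|^2$ almost everywhere. By (M), the quantity \eqref{mono} is non-increasing on $(t_j,t_{j+1})$, and by continuity on $(t_j,t_{j+1}]$.

\end{document}
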